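# Sharp Tail Probabilities for the Trace and the Best Permutation Match of a Haar Orthogonal Matrix

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the upper tail of the trace of an $n\times n$ Haar orthogonal matrix up to a factor $1+o(1)$, uniformly from zero to the endpoint of its support. The weight homology test of Zhang and Goldstein (2025) rests on a large deviation theorem that evaluates this tail up to a factor $e^{o(n^2)}$, on half of that range. We also prove that the rate function they conjectured gives an upper bound in every finite dimension, with the optimal coefficient $n(n-1)/4$. Finally, we evaluate the actual $p$-value of the test, in which the trace is maximized over all $n!$ permutations. The Bonferroni bound at level $t$ is asymptotically exact above the threshold $t^2/n=4\log n-(16\pi^2+o(1))/\log n$, and too large by an unbounded factor below it.

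## 1. Introduction

*Table 1. Estimates of $\mathbb P[\operatorname{Tr}U\ge t]$ for a Haar orthogonal matrix.*

| Source | Range | Error in $\log\mathbb P$ | Maximum over permutations |
|---|---|---|---|
| Courteaut et al. (2022) | $t\le(1-\varepsilon)\sqrt{n\log n}$ | $o(1)$ | – |
| Zhang and Goldstein (2025) | $t=nr$, fixed $r\le 1/2$ | $o(n^2)$ | union bound |
| Gross–Witten–Wadia free energy | $t=nr$, fixed $r<1$ | $o(n^2)$ | – |
| **This paper** | **all $t\ge0$** | $o(1)$ | **factor $1+o(1)$, sharp threshold** |

The MDIR test of Zhang and Goldstein compares two language models by extracting an orthogonal matrix from their weights and matching it to a permutation. For unrelated models this matrix is taken to be Haar distributed. The significance of a match is therefore a probability far out in the tail of a random matrix statistic.

### 1.1. Problem Statement

Let $n\ge2$ and $N=n-1$. Write $\mathbb P_\pm$ for the Haar probability measure on the component $\mathrm O^\pm(n)$ of determinant $\pm1$, and $\mathbb P=(\mathbb P_++\mathbb P_-)/2$. The maximum of $T=\operatorname{Tr}U$ on $\mathrm O^\pm(n)$ is $N\pm1$. We study

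$$f_n(t)=\mathbb P[T\ge t],\qquad p_n(t)=\mathbb P\Big[\max_{\pi\in S_n}T_\pi\ge t\Big],\qquad T_\pi=\sum_iU_{i\pi(i)}.$$

Define

$$I(r)=\begin{cases}2r^2,&0\le r\le\frac12,\\ \frac12-\log2-\log(1-r),&\frac12\le r<1.\end{cases}$$

Theorem 3 of Zhang and Goldstein states that $-\log\mathbb P_+[T\ge nr]\sim n^2I(r)/4$ for even $n$ and fixed $0<r\le1/2$. They conjecture the second branch of $I$, and estimate the $p$-value through the Bonferroni bound $p_n\le n!f_n$. This leaves three questions:

- **Precision:** What is $f_n(t)$ itself? An error $e^{o(n^2)}$ can exceed the entire correction $n!$.
- **Finite dimension:** Does $I$ give a valid bound for a given $n$?
- **Maximization:** When is $n!f_n(t)$ the true $p$-value?

### 1.2. Taxonomy

Earlier work falls into three groups.

**Normal Approximation.** The trace converges to a standard normal very quickly (Johansson, 1997). Courteaut et al. (2022) show that the total variation distance is $\exp(-(\frac12+o(1))n\log n)$. This controls the relative error of the tail for $t\le(1-\varepsilon)\sqrt{n\log n}$. However, $n!f_n(t)$ drops below one only near $\sqrt{2n\log n}$.

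**Laplace Transforms.** The unitary analogue of $\mathbb Ee^{sT}$ is the partition function of Gross and Witten (1980) and Wadia (1980). Johansson (1998) established its free energy rigorously, and Kimura and Purkayastha (2022) treat the orthogonal groups. The conjectured $I$ is the Legendre transform of this free energy, so we do not claim the formula for $I$ as new.

Finer information on the transform is also available. Baik et al. (1999) and Baik and Rains (2001b) found its Tracy–Widom limits at the transition. Baik et al. (2008) computed the constants in the tails of those limits. Borot and Guionnet (2013) give expansions for non-critical one-cut models. Our subject is the tail probability, which additionally requires uniformity as $s/n\to\infty$ and a local limit theorem at resolution $1/n$.

**Planted Matchings.** For independent Gaussian weights, recovery of a planted permutation is studied through augmenting cycles (Ding et al., 2021; Dai et al., 2023). The leading term $4\log n$ of our threshold is the exact recovery threshold of that model. Corrections involving $\pi^2$, caused by confining a random walk to an interval, occur for minimum mean-weight cycles (Mathieu and Wilson, 2013; Ding et al., 2015). We borrow this mechanism and apply it to the dependent entries of a conditioned Haar matrix.

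### 1.3. Our Method

The argument has four steps:

1. Express $\mathbb E_\pm e^{sT}$ through one Painlevé function, using identities of Tracy and Widom (1999) and Baik and Rains (2001a).
2. Control this function for all $s>0$ by maximum principles.
3. Recover the tail by exponential tilting and integration by parts on the group.
4. Condition on a large trace and decide whether some cycle improves on the identity permutation.

## 2. Motivation

**Why a Central Limit Theorem Is Not Enough.** Tilting by $e^{sT}$ is the classical route to sharp tails (Bahadur and Ranga Rao, 1960); Méliot and Nikeghbali (2022) use it for characteristic polynomials. Here the tilted trace has bounded variance while $s$ is of order $n$ or larger. The tail is then decided by a window of about $1/n$ standard deviations, which weak convergence does not resolve.

**The Bonferroni Loss Is a Conditional Probability.** For $n\ge3$ and $\pi\ne\pi'$, the analytic function $T_\pi-T_{\pi'}$ does not vanish identically on either component. The maximizing permutation is thus almost surely unique. Invariance under permutations of the columns gives

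$$\frac{p_n(t)}{n!\,f_n(t)}=\mathbb P\big[T_\pi<T\text{ for all }\pi\ne\mathrm{id}\ \big|\ T\ge t\big].\tag{1}$$

Since $T_\pi-T$ is additive over the cycles of $\pi$, only single cycles need to be examined.

## 3. Methodologies

### 3.1. The Tail on the Whole Range

Let $w$ be the Hastings–McLeod (1980) function. It is the unique solution of $w''=2w^3+yw$ with $w(y)\to0$ as $y\to+\infty$ and $w(y)\sim\sqrt{-y/2}$ as $y\to-\infty$. Put

$$G_\pm(x)=\exp\Big(-\frac12\int_x^\infty(y-x)w(y)^2\,dy\ \pm\ \frac12\int_x^\infty w(y)\,dy\Big).$$

In terms of Tracy–Widom distributions, $G_-=F_1$ and $G_+=F_2/F_1$. Let $\bar\Phi$ denote the standard normal tail.

**Theorem 1.** *Let $n\to\infty$, let $t=t_n\in[0,N\pm1)$ be any sequence, and set $x=(N-2t)(2/N)^{1/3}$.*

*(a) If $x$ is bounded below, then*

$$\mathbb P_\pm[T\ge t]\sim\bar\Phi(t)\,G_\pm(x).$$

*(b) If $x\to-\infty$, let $q\in(0,1)$ solve $\frac N2(1+q^2)\pm q=t$. Then*

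$$\mathbb P_\pm[T\ge t]\sim 2^{\pm1/4}\sqrt{\frac2\pi}\;\frac{e^{\zeta'(-1)/2-N^2/8}}{N^{25/24}\,q^{1/8}}\;(1-q)^{N(N\pm1)/4}\,(1+q)^{N(N\mp1)/4}.$$

Every sequence has a subsequence of one of these two types, so no value of $t$ is left out. In particular, $t$ may approach $N\pm1$ arbitrarily fast. Averaging the two signs gives $f_n(t)$.

The Gaussian tail is therefore accurate until $t$ comes within order $n^{1/3}$ of $n/2$. For $t=nr$ with fixed $r>1/2$ we have $q^2\to2r-1$, and taking logarithms in (b) gives the conjectured branch of $I$. The proof is in Appendix B.

### 3.2. A Bound in Every Dimension

**Theorem 2.** *For every $n\ge2$ and every $0\le r<1$,*

$$\mathbb P_\pm[T\ge nr]\le\exp\Big(-\frac{n(n-1)}4\,I(r)\Big).$$

*The same bound holds for $\mathbb P$. For each $n$, the coefficient $n(n-1)/4$ is the largest for which it holds for all $r$ under $\mathbb P_+$ or $\mathbb P$.*

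The proof is in Appendix C. On the full group, the bound $f_n(t)\le e^{-t^2/2}$ follows from the classical fact that the moments of $T$ are at most the Gaussian ones. That bound is slightly better for $r\le1/2$. The gain from Theorem 2 lies beyond the transition, and is unbounded as $r\to1$.

For example, Zhang and Goldstein report the trace $1021.96$ in dimension $1024$. Their formula $n!e^{-t^2/2}$ gives about $10^{-224{,}000}$, whereas Theorem 2 certifies $p_n(t)<10^{-682{,}000}$.

### 3.3. Evaluating the $p$-value

For fixed $\kappa\ge0$ and large $n$, define

$$t_n(\kappa)=\sqrt{n\Big(4\log n-\frac{\kappa}{\log n}\Big)}.$$

**Theorem 3.** *As $n\to\infty$:*

*(a) if $\kappa<16\pi^2$, then $p_n(t)/(n!f_n(t))\to1$ uniformly for $t_n(\kappa)\le t<n$;*

*(b) if $\kappa>16\pi^2$, then $p_n(t)/(n!f_n(t))\to0$ uniformly for $0\le t\le t_n(\kappa)$.*

The proof is in Appendix D. Together, Theorems 1 and 3 give $p_n(t)$ up to a factor $1+o(1)$ for all $2\sqrt{n\log n}\le t<n$. For instance, for every fixed $\varepsilon>0$,

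$$p_n(t)\sim\frac{n!\,e^{-t^2/2}}{t\sqrt{2\pi}}\qquad\text{uniformly for }2\sqrt{n\log n}\le t\le(\tfrac12-\varepsilon)n.$$

## 4. Conclusion

We have replaced the logarithmic estimate behind MDIR by an asymptotic equivalent on the whole range and by a bound valid in every dimension. We have also located the level above which the union bound over permutations loses nothing asymptotically.

**Limitation and Future Work.** Theorems 1 and 3 carry no convergence rate. In particular, the term $16\pi^2/\log n$ should not be read as a numerical approximation at present model sizes. The case $\kappa=16\pi^2$ is open, as is an asymptotic equivalent of $p_n$ between the typical value of the maximum and the threshold. All results take the Haar null hypothesis as given.

## A. Mathematical Background

Throughout, $c$ and $C$ are positive constants independent of $n$, and $M_\pm(s)=\mathbb E_\pm e^{sT}$.

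**Orthogonal Polynomials.** Let $\pi_j$ be the monic orthogonal polynomials on the unit circle for the weight $e^{2s\cos\theta}$. Put $\Delta_j(s)=(-1)^j\pi_j(0)$, so that $\Delta_0=1$ and $|\Delta_j|<1$ for $j\ge1$. Let $D_N(s)=\mathbb E\,e^{2s\operatorname{Re}\operatorname{Tr}V}$ with $V$ Haar in $\mathrm U(N)$. Heine's formula gives

$$D_N\Delta_N=\sum_{a,b\ge0}\frac{s^{a+b}}{a!\,b!}\,\mathbb E\big[\det V\,(\operatorname{Tr}V)^a(\overline{\operatorname{Tr}V})^b\big].$$

Each expectation is the dimension of a space of invariants. It vanishes unless $b=a+N$, and it equals $1$ for $(a,b)=(0,N)$. Hence $\Delta_N>0$ for $s>0$, and $\Delta_N=O(s^N)$ at zero. We write

$$\Delta=\Delta_N=\sin\phi,\qquad 0<\phi<\pi/2,\qquad u=\log(2s/N).$$

A dot denotes $d/du=s\,d/ds$.

**Painlevé Identities.** Equations (5.1), (1.4) and (1.3) of Tracy and Widom (1999), whose $U_j$ is $(-1)^{j+1}\Delta_j$, read

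$$\Delta_j'=(1-\Delta_j^2)(\Delta_{j-1}-\Delta_{j+1}),\tag{2}$$

$$\log D_N(s)=4\int_0^s\log(s/\tau)\,\tau\,(1-\Delta(\tau)^2)\,d\tau,\tag{3}$$

$$\ddot\phi=N^2\sin\phi\,(\sec^3\phi-e^{2u}\cos\phi).\tag{4}$$

Put $g=\frac s2(\log D_N)'$. Then $g(0)=0$ and $g'=2s\cos^2\phi$ by (3). Moreover,

$$g=Ns-\frac{N^2}4+\Big(s\cos\phi-\frac N{2\cos\phi}\Big)^2-\frac{\dot\phi^2}4.\tag{5}$$

Indeed, both sides vanish at $s=0$, and (4) shows that their derivatives agree.

**Orthogonal Groups.** Let $\rho_n=M_+/M_-$ in dimension $n$. Theorem 2.3 and Corollary 2.4 of Baik and Rains (2001a) give

$$M_+M_-=D_N,\qquad \rho_1=e^{2s},\qquad\rho_2=D_1,\qquad\rho_{n+2}=\rho_n\,\frac{1-\Delta_n}{1+\Delta_n}.$$

Induction using (2) yields $(\log\rho_n)'=2\Delta_{n-1}$. Therefore

$$\log M_\pm(s)=\frac12\log D_N(s)\pm\int_0^s\Delta(\tau)\,d\tau.\tag{6}$$

**Large $s$ at Fixed $n$.** Laplace's method gives

$$D_N\sim\frac{\prod_{j=0}^{N-1}j!}{(2\pi)^{N/2}}\,\frac{e^{2Ns}}{(2s)^{N^2/2}},\qquad\rho_n\sim\frac{\Gamma(n/2)}{\sqrt\pi}\,\frac{e^{2s}}{(4s)^{N/2}}.\tag{7}$$

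The first formula uses Weyl's density and Mehta's Gaussian integral. For the second, use the invariant metric in which $J_{ab}=e_ae_b^{\mathrm T}-e_be_a^{\mathrm T}$, $a<b$, are orthonormal. On $\mathrm O^+$ the trace is maximal at the identity. On $\mathrm O^-$ it is maximal on the reflections, an $N$-dimensional manifold of volume $2^N\pi^{n/2}/\Gamma(n/2)$. In both cases the normal Hessian is $-2\,\mathrm{Id}$.

**Concentration.** If $F$ is $\ell$-Lipschitz in the Frobenius norm, then (Meckes, 2019, Theorem 5.17)

$$\mathbb P_\pm[F\ge\mathbb E_\pm F+a]\le e^{-(n-2)a^2/(24\ell^2)}\qquad(a>0).\tag{8}$$

## B. Sharp Tails via Exponential Tilting

### B.1. Estimates for the Painlevé Function

For $u>0$, the right side of (4) vanishes at $\phi_0=\arccos e^{-u/2}$. Put

$$m=\min(u,1),\qquad\eta=N^{-2}m^{-3}e^{-2u},\qquad\delta=\phi-\phi_0.$$

From $\dot\phi_0=\frac12(e^u-1)^{-1/2}$ we get $\phi_0\asymp m^{1/2}$, $|\dot\phi_0|\le Cm^{-1/2}$ and $|\ddot\phi_0|\le Cm^{-3/2}$.

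**Lemma 1.** *The following hold for large $N$.*

1. *For all $u>0$, $|\phi^2/\phi_0^2-1|\le C\eta$.*
2. *For $u\ge N^{-2/3}$, $|\delta|\le CN^{-2}m^{-5/2}e^{-2u}$ and $|\dot\delta|\le CN^{-1}m^{-2}e^{-u}$.*
3. *For fixed $K\ge1$ and $u\le KN^{-2/3}$, $\phi\le C_KN^{-1/3}\exp(cN^{2/3}u)$.*

*Proof.* For a positive function $\beta$, we have $\ddot\phi/\phi\le\ddot\beta/\beta$ at an interior maximum of $\phi/\beta$. The reverse inequality holds at an interior minimum.

*Part 1.* Equation (4) factors as $\ddot\phi/\phi=N^2\Omega\,(\phi^2-\phi_0^2)$, where

$$\Omega=\frac{\sin\phi}\phi\;e^u(\sec^2\phi+e^u)\Big(1+\frac{\cos\phi_0}{\cos\phi}\Big)\;\frac{\cos\phi_0-\cos\phi}{\phi^2-\phi_0^2}.$$

The first and last factors lie between positive absolute constants. Thus $\Omega\ge ce^{2u}$ always, and $\Omega\le Ce^{2u}$ when $\cos\phi\ge\frac12\cos\phi_0$.

Fix $u_*>0$ and evaluate $m$ and $\eta$ there. Let $z=2(u-u_*)/m$, $\chi=1-z^2$ and $R=\phi/\phi_0$. On $|z|<1$, the ratio $\ddot\phi/\phi$ equals $R^2-1$ times a factor that is at least $c/(m^2\eta)$.

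Take $\beta=\phi_0/\chi$, for which $\ddot\beta/\beta\le C/(m\chi)^2$. At the maximum of $R\chi$ we obtain $R^2\le1+C\eta/\chi^2$. Hence $R(u_*)^2\le1+C\eta$.

Next take $\beta=\phi_0\chi^2$, for which

$$\ddot\beta/\beta\ge m^{-2}\big(32z^2/\chi^2-C/\chi\big)\ge-C'm^{-2}.$$

At the minimum of $R/\chi^2$ we obtain $R^2\ge1-C\eta$. Since $R(u_*)\ge R/\chi^2\ge R$ at that point, Part 1 follows.

*Part 2.* The bound on $\delta$ follows from Part 1. It implies $\cos\phi/\cos\phi_0\to1$ uniformly in this range, so $\Omega\le Ce^{2u}$. Consequently $|\ddot\phi|\le Cm^{-3/2}$, and the same holds for $|\ddot\delta|$. Taylor's formula with the forward step $N^{-1}m^{-1/2}e^{-u}\le m$ gives the bound on $\dot\delta$.

*Part 3.* For $|u|\le2KN^{-2/3}$, equation (4) gives $\ddot\phi/\phi\ge N^2(c\phi^2-C_KN^{-2/3})$. Use $\beta=1/(1-z^2)$ with $z=uN^{2/3}/(2K)$. At the maximum of $\phi/\beta$ we get $\phi/\beta\le C_KN^{-1/3}$, which proves the claim for $|u|\le KN^{-2/3}$.

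For $u\le-N^{-2/3}$ we have $\ddot\phi\ge N^2(1-e^{2u})\sin\phi\ge c^2N^{4/3}\phi$. Since $\phi\to0$ as $u\to-\infty$, comparison with $\exp(cN^{2/3}u)$ finishes the proof. ∎

### B.2. The Laplace Transform

For $s>N/2$ let $q=q(s)=\sqrt{1-N/(2s)}=\sin\phi_0$, and define

$$\Lambda_\pm(s)=Ns-\frac{N^2}4u-\frac{3N^2}8\pm\Big(sq-\frac N4\log\frac{1+q}{1-q}\Big).$$

Differentiation gives

$$\Lambda_\pm'=N-\frac{N^2}{4s}\pm q=\frac N2(1+q^2)\pm q,\qquad\Lambda_\pm''=\frac{N^2}{4s^2}\Big(1\pm\frac1{Nq}\Big).\tag{9}$$

**Lemma 2.** *Let $s=s_n>0$ and $x=(N-2s)(2/N)^{1/3}$.*

*(a) If $x$ is bounded below, then $M_\pm(s)\sim e^{s^2/2}G_\pm(x)$.*

*(b) If $x\to-\infty$, then $M_\pm(s)\sim2^{\pm1/4}e^{\zeta'(-1)/2}N^{-1/24}q^{-1/8}e^{\Lambda_\pm(s)}$.*

Part (a) is due to Baik and Rains (2001b); we include a short proof in the form needed here. In (b), the constant is fixed in an explicitly solvable limit, as in Baik et al. (2008).

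*Proof.* (a) Put $\epsilon=(2/N)^{1/3}$, $y=-2u/\epsilon^2$ and $w_N(y)=\phi/\epsilon$. Lemma 1 gives $0<w_N\le C_Ke^{-cy}$ on each half-line $[-K,\infty)$. Equation (4) becomes $w_N''=2w_N^3+yw_N+o(1)$, locally uniformly.

The family is therefore precompact, and each limit solves Painlevé II and vanishes at $+\infty$. By Part 1 of Lemma 1, each limit is $\sqrt{-y/2}\,(1+O(|y|^{-3}))$ at $-\infty$. Hence $w_N\to w$.

By (3) and (6),

$$\log M_\pm(s)-\frac{s^2}2=-2\int_0^s\log(s/\tau)\,\tau\Delta^2\,d\tau\pm\int_0^s\Delta\,d\tau.$$

After the change of variables, dominated convergence shows that this is $\log G_\pm(y)+o(1)$, uniformly for $y\ge-K$. Finally, $y\ge x$, $y-x\to0$ for bounded $x$, and $G_\pm(+\infty)=1$.

(b) Let $\mathcal E=\log M_\pm-\Lambda_\pm+\frac18\log q$. The $u$-derivative of $\frac18\log q$ is $\dot\phi_0^2/4$. So (5), (6) and (9) give

$$\dot{\mathcal E}=\frac{s^2(\cos^2\phi-\cos^2\phi_0)^2}{\cos^2\phi}-\frac{\dot\phi^2-\dot\phi_0^2}4\pm s(\sin\phi-\sin\phi_0).$$

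For $u\ge N^{-2/3}$, Part 2 of Lemma 1 yields

$$|\dot{\mathcal E}|\le C\big(s^2m\delta^2+m^{-1/2}|\dot\delta|+\dot\delta^2+s|\delta|\big)\le CN^{-1}m^{-5/2}e^{-u}.$$

Thus $|\mathcal E(u)-\mathcal E(\infty)|\le CN^{-1}m^{-3/2}$, which tends to zero when $x\to-\infty$.

As $s\to\infty$ at fixed $N$, the bracket in $\Lambda_\pm$ equals $s-\frac N4-\frac N4\log(8s/N)+o(1)$. By (7),

$$\mathcal E(\infty)=\frac12\Big[\sum_{j<N}\log j!-\frac{N^2}2\log N+\frac{3N^2}4-\frac N2\log2\pi\Big]\pm\frac12\Big[\log\frac{\Gamma(n/2)}{\sqrt\pi}-\frac N2\log\frac N{2e}\Big].$$

The first bracket is $\zeta'(-1)-\frac1{12}\log N+o(1)$, by the expansion of the Barnes function. The second is $\frac12\log2+o(1)$, by Stirling's formula. ∎

### B.3. Proof of Theorem 1

For bounded $t$ the claim is the central limit theorem (Johansson, 1997). By passing to subsequences, we may assume $t\to\infty$.

**Choice of Tilt.** In case (a), take $s=t$ and $\sigma=1$. In case (b), take $s=N/(2(1-q^2))$ and $\sigma=N/(2s)$. In the latter case $\Lambda_\pm'(s)=t$ and $N^{2/3}q^2\to\infty$, so Lemma 2(b) applies. In both cases $b=s\sigma$ satisfies $b\to\infty$ and $b\le\min(t,N)$.

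Let $\tilde{\mathbb P}$ have density $e^{sT}/M_\pm(s)$ with respect to $\mathbb P_\pm$, and put $Z=(T-t)/\sigma$. Then

$$\mathbb P_\pm[T\ge t]=M_\pm(s)e^{-st}Q,\qquad Q=\tilde{\mathbb E}\big[e^{-bZ};Z\ge0\big].\tag{10}$$

For every fixed real $\theta$, Lemma 2 gives

$$\tilde{\mathbb E}e^{\theta Z}=e^{-\theta t/\sigma}\,\frac{M_\pm(s+\theta/\sigma)}{M_\pm(s)}\to e^{\theta^2/2}.$$

In case (b), this uses that the shift changes $u$ by $O(1/N)$. Along the shift, $q$ changes by a factor $1+o(1)$ and $\Lambda_\pm''\sim\sigma^2$ by (9). Hence $Z$ converges to $\mathcal N(0,1)$ together with all its moments.

**Integration by Parts.** We use the identity behind Stein's method for traces (see Fulman, 2012). Let $\partial_{ab}$ be the derivative along $U\mapsto Ue^{\tau J_{ab}}$. Then

$$\sum_{a<b}\partial_{ab}^2T=-NT,\qquad\sum_{a<b}(\partial_{ab}T)^2=n-\operatorname{Tr}U^2=:S.$$

So for smooth $\psi$,

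$$\mathbb E_\pm[\psi'(T)S]=N\,\mathbb E_\pm[T\psi(T)].\tag{11}$$

Taking $\psi(T)=e^{sT}$ gives $\gamma:=\tilde{\mathbb E}S=N\tilde{\mathbb E}T/s\sim Nt/s\ge N\sigma$. Applying (11) to $\psi(Z)e^{sT}$ gives

$$\tilde{\mathbb E}[\psi'(Z)\,S/\gamma]=\tilde{\mathbb E}[\psi(Z)\,Y],\qquad Y=\sigma(NT-sS)/\gamma,\qquad\tilde{\mathbb E}Y=0.\tag{12}$$

Let $x_j$ be the cosines of the nontrivial eigenangles. By Weyl's formula, under $\tilde{\mathbb P}$ they form a determinantal process with a projection kernel $\mathcal K$. Therefore

$$\operatorname{Var}\sum_j F(x_j)=\frac12\iint(F(x)-F(y))^2\,\mathcal K(x,y)^2\,dx\,dy.$$

We have $T=\sum2x_j+\text{const}$ and $S=\sum4(1-x_j^2)$, so $\operatorname{Var}S\le16\operatorname{Var}T\le C\sigma^2$. In $L^2(\tilde{\mathbb P})$ it follows that

$$\|S/\gamma-1\|_2\le C/N,\qquad\|Y\|_2\le C.$$

**Local Limit.** The probability measure $\tilde{\mathbb E}[S/\gamma;Z\in\cdot\,]$ converges weakly to $\mathcal N(0,1)$. By (12), it has the density $h(z)=\tilde{\mathbb E}[Y;Z>z]$. Cauchy–Schwarz gives, uniformly in $z<z'$,

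$$|h(z)-h(z')|\le C\,\tilde{\mathbb P}[z<Z\le z']^{1/2}\le C|z-z'|^{1/2}+o(1).$$

Averaging over short intervals shows that $h$ converges uniformly to the normal density. Since $b\to\infty$, we get $b\int_0^\infty e^{-bz}h(z)\,dz\to(2\pi)^{-1/2}$. A second use of Cauchy–Schwarz gives

$$\Big|bQ-b\int_0^\infty e^{-bz}h(z)\,dz\Big|\le\frac{Cb}N\sqrt Q\le C\sqrt{\frac{bQ}N}.$$

Hence $bQ$ is bounded, and $bQ\to(2\pi)^{-1/2}$.

**Conclusion.** Insert this limit and Lemma 2 into (10). In case (a), $b=t$ and $\bar\Phi(t)\sim e^{-t^2/2}/(t\sqrt{2\pi})$. In case (b), $b=N/2$ and

$$st-\Lambda_\pm(s)=\frac{N^2}8-\frac{N^2}4\log(1-q^2)\pm\frac N4\log\frac{1+q}{1-q}.$$

These give the two stated formulas. ∎

## C. Proof of Theorem 2

By (6), $M_-\le M_+$ for $s\ge0$, and $s(\log M_+)'=g+s\Delta$. We claim that

$$g+s\Delta\le\begin{cases}ns^2/N,&0\le s\le N/2,\\ ns-nN/4,&s\ge N/2.\end{cases}\tag{13}$$

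**First Branch.** Since $g\le s^2$, it suffices to show $\Delta\le s/N$. For $N=1$, $\Delta$ is the Bessel ratio $I_1(2s)/I_0(2s)$, and the bound follows by comparing power series.

For $N\ge2$, the function $\Delta/s$ tends to zero at both ends of $(0,\infty)$. At its maximum, $\dot\Delta=\Delta$ and $\ddot\Delta\le\Delta$. By (4), these conditions give

$$N^2\sec^2\phi-4s^2\cos^2\phi-\tan^2\phi\le1,$$

that is, $N^2-1\le4s^2(1-\Delta^2)^2$. So at the maximum

$$\frac\Delta s\le\frac{2\Delta(1-\Delta^2)}{\sqrt{N^2-1}}\le\frac4{\sqrt{27(N^2-1)}}\le\frac1N.$$

**Second Branch.** Put $h=g+s\Delta-ns+nN/4$ and $v=s(1-\Delta^2)-N/2$. From (5) and $g'=2s(1-\Delta^2)$,

$$h=\frac N4-s(1-\Delta)+\frac{4v^2-\dot\Delta^2}{4(1-\Delta^2)},\qquad h'=2v+\dot\Delta-(1-\Delta).$$

Wherever $h'=0$, substitution gives

$$h=-\frac{n(1-\Delta)}{4(1+\Delta)}<0.$$

The first branch gives $h(N/2)\le0$. Suppose that $h$ is positive at some later point. Then $h>0$ and $h'>0$ somewhere. Since $h'$ cannot vanish while $h>0$, the function increases from there on, and $\int^\infty h\,ds/s=\infty$. But (7) gives $M_+\sim C_ne^{ns}s^{-nN/4}$, so this integral converges. This contradiction proves (13).

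**Chernoff Bound.** Divide (13) by $s$ and integrate to bound $\log M_+$. Then use $\mathbb P_\pm[T\ge nr]\le e^{-snr}M_+(s)$, with $s=Nr$ if $r\le1/2$ and $s=N/(4(1-r))$ otherwise. In both cases the exponent is $-nNI(r)/4$.

**Optimality.** The event $T\ge nr$ is the ball $\|U-\mathrm{Id}\|_F^2\le2n(1-r)$, in a manifold of dimension $nN/2$. As $r\to1$ at fixed $n$, its measure under $\mathbb P_+$ or $\mathbb P$ is of order $(1-r)^{nN/4}$. Since $I(r)\sim-\log(1-r)$, no larger coefficient is possible. ∎

## D. Exactness of the Bonferroni Correction

Write $L=\log n$. Conditionally on $T\ge t$, we may represent $U=VU_0V^{\mathrm T}$, where $U_0$ has the conditioned law and $V$ is an independent Haar matrix in $\mathrm O(n)$.

Call $U_0$ *regular* if $|\operatorname{Tr}U_0|\le n^{2/3}$ and $|\operatorname{Tr}U_0^2|\le n^{2/3}$. In D.1 and D.2 we fix a regular $U_0$, and all estimates are uniform in this choice. Put

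$$W=U_0-\frac Tn\,\mathrm{Id},\qquad X=\sqrt n\,VWV^{\mathrm T}.$$

### D.1. Gaussian Approximation of Small Blocks

The events we need have superpolynomially small probability, so we require a coupling that fails even more rarely. We construct it by a martingale embedding, in the spirit of Eldan et al. (2020).

**Lemma 3.** *For large $n$ and $k\le L^4$, any fixed $k\times k$ principal block of $X$ can be coupled with a matrix of independent standard normals so that all entries differ by at most $n^{-1/9}$, except with probability at most $\exp(-n^{1/13})$.*

*Proof.* Let $B(\tau)$, $0\le\tau\le1$, be an $n\times k$ matrix of independent Brownian motions. Put $Y(\tau)=n^{-1/2}B(\tau)^{\mathrm T}WB(\tau)$ and $S=B(1)^{\mathrm T}B(1)/n$. The orthogonal factor of $B(1)$ is a uniform frame, so the block has the law of $S^{-1/2}Y(1)S^{-1/2}$.

The matrix $W$ is normal and $\|W\|\le2$. For $A\in\{\mathrm{Id},W,W^{\mathrm T}W,W^2\}$, each entry of $B^{\mathrm T}AB-\tau(\operatorname{Tr}A)\mathrm{Id}$ is a martingale. Its terminal value is a centered Gaussian quadratic form, with moment generating function at most $e^{Cn\theta^2}$ for $|\theta|\le c$. By Doob's inequality, outside an event of probability $Ck^2e^{-cn^{1/3}/k^2}$,

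$$\sup_{\tau\le1}\big\|B^{\mathrm T}AB-\tau(\operatorname{Tr}A)\mathrm{Id}\big\|\le n^{2/3}\quad\text{for all four }A.\tag{14}$$

Since $\operatorname{Tr}W=0$, the process $Y$ is a martingale in $\mathbb R^{k\times k}$. Its covariance rate $\Sigma(\tau)$ has the quadratic form

$$\Theta\mapsto n^{-1}\|WB\Theta^{\mathrm T}+W^{\mathrm T}B\Theta\|_F^2.$$

Regularity gives $\operatorname{Tr}W^{\mathrm T}W=n+O(n^{1/3})$ and $\operatorname{Tr}W^2=O(n^{2/3})$. Expanding the square, we find $\|\Sigma(\tau)-2\tau\,\mathrm{Id}\|\le Cn^{-1/3}$ on the event (14).

Write $dY=\Sigma^{1/2}d\beta$ with a standard Brownian motion $\beta$ in $\mathbb R^{k\times k}$. Then $G=\int_0^1\sqrt{2\tau}\,d\beta$ has independent standard normal entries. Because $\|\Sigma^{1/2}-\sqrt{2\tau}\,\mathrm{Id}\|^2\le\|\Sigma-2\tau\,\mathrm{Id}\|$, each entry of $Y(1)-G$ has quadratic variation at most $Cn^{-1/3}$ on (14). By the exponential martingale inequality, the probability that (14) holds and a given entry exceeds $n^{-1/8}$ in absolute value is at most $2e^{-cn^{1/12}}$.

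Finally, (14) gives $\|S-\mathrm{Id}\|\le n^{-1/3}$ and $\|Y(1)\|\le n^{1/6}$. The factors $S^{-1/2}$ therefore change $Y(1)$ by $O(n^{-1/6})$. ∎

### D.2. Paths and Cycles

Fix $\kappa>0$, and set

$$\mu^2=4L-\kappa/L,\qquad\lambda=ne^{-\mu^2/4}=e^{\kappa/(4L)}.$$

Give the vertex $i$ the weight $-X_{ii}-\mu/2$, and the directed edge $(i,j)$, $i\ne j$, the weight $X_{ij}-\mu/2$. Paths and cycles are directed and have distinct vertices. A single vertex counts as a path, and cycles have length at least two.

The *gain* of a path or cycle is the sum of its vertex and edge weights. Let $R_1,R_2,\dots$ be the partial sums, in the order vertex, edge, vertex, and so on. Cycles start at their smallest label. A path on $v$ vertices has gain $R_{2v-1}$, and a $k$-cycle $\pi$ has gain $R_{2k}$. Directly from the definitions,

$$\sqrt n\,(T_\pi-T)=\operatorname{gain}(\pi)+k\big(\mu-T/\sqrt n\big).\tag{15}$$

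**Lemma 4.** *If $\kappa<16\pi^2$, then with probability $1-o(1)$ every cycle has negative gain. If $\kappa>16\pi^2$, then with probability $1-o(1)$ some cycle has positive gain.*

*Proof.* We count only configurations with at most $L^4$ vertices, and apply Lemma 3 to each one separately. There are $\exp(O(L^5))$ such configurations, so coupling failures contribute $o(1)$ to every expected count. Otherwise the coupling changes each partial sum by $o(1/\mu)$.

In the Gaussian model, an event $\mathcal A$ determined by $j$ distinct weights with sum $R$ has probability

$$(\lambda/n)^{j/2}\;\mathbb E_{\mathbb Q}\big[e^{-\mu R/2};\mathcal A\big],\tag{16}$$

where under $\mathbb Q$ the weights are independent standard normals.

**Confinement.** Call a segment of $(R_j)$ *$H$-confined* if $R_b-R_a\le H$ for every odd index $b$ and even index $a$ in it. For each $\varepsilon>0$, all large $H$ and all $j$,

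$$\mathbb Q[R_1,\dots,R_j\text{ is }H\text{-confined}]\le C_\varepsilon\,e^{-(1-\varepsilon)\pi^2j/(2H^2)}.\tag{17}$$

To prove this, cut the walk into blocks of $2\lceil KH^2/2\rceil$ steps. Their confinement events are independent. By Donsker's theorem, as $H\to\infty$ the probability of each tends to the probability that Brownian motion on $[0,K]$ has range at most $1$. This is $e^{-(\pi^2/2+o(1))K}$ as $K\to\infty$ (Feller, 1951). A large fixed $K$ gives (17).

**The Case $\kappa<16\pi^2$.** Choose $h>1$ with $\kappa h^2<16\pi^2$. Put $H=h\mu/4$ and $\ell=\lceil L^3\rceil$, so that $H^2\sim h^2L/4$. Let $Q_v$ be the $\mathbb Q$-probability that $R_1,\dots,R_{2v-2}$ is $(H+1)$-confined. By (17),

$$\lambda^vQ_v\le Ce^{-cv/L}.$$

Call a path or cycle on $v$ vertices *narrow* if $R_1,\dots,R_{2v-2}$ is $H$-confined. We bound the expected numbers of three kinds of objects.

1. *Narrow paths on $\ell$ vertices.* They satisfy $R_{2\ell-2}-R_1\ge-H$. Applying (16) to these $2\ell-3$ weights bounds the expectation by
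$$n^\ell(\lambda/n)^{\ell-3/2}e^{\mu(H+1)/2}Q_\ell\le n^Ce^{-cL^2}=o(1).$$

2. *Narrow paths on at most $\ell$ vertices with gain at least $H$.* The bound is
$$\sum_{v\le\ell}n^v(\lambda/n)^{v-1/2}e^{-\mu(H-1)/2}Q_v\le n^{(1-h)/2+o(1)}=o(1).$$

3. *Narrow cycles on at most $\ell$ vertices with nonnegative gain.* After coupling, $R_{2k}\ge-1/\mu$. Integrating $e^{-\mu R_{2k}/2}$ over the last weight on this event gives at most $C/\mu$. There are at most $n^k/k$ cycles of length $k$, so the bound is
$$\frac C\mu\sum_{k\le\ell}\frac{\lambda^kQ_k}k\le\frac{C\log L}{\sqrt L}=o(1).$$

With probability $1-o(1)$, none of these objects exists. Assume this from now on.

Suppose that some path has gain at least $H$, and take a shortest one, on $v$ vertices. Its proper initial and final subpaths have gain less than $H$. Hence $R_b<H$ for odd $b$ and $R_a>0$ for even $a$ in $[1,2v-2]$, so the path is narrow. It is then of kind 2 or begins with a path of kind 1, a contradiction. Thus every path has gain less than $H$.

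Now suppose that a $k$-cycle has $R_{2k}\ge0$. Let $b$ be odd and $a$ even in $[1,2k-2]$. If $a<b$, then $R_b-R_a$ is the gain of a path. If $a>b$, then $R_b-R_a+R_{2k}$ is the gain of a path through the starting vertex. In both cases $R_b-R_a<H$, so the cycle is narrow. It is of kind 3 or begins with a path of kind 1, again a contradiction.

**The Case $\kappa>16\pi^2$.** Choose $0<h<1$ with $\kappa h^2>16\pi^2$. Put $H=h\mu/4$ and $k=\lceil L^{3/2}\rceil$, so that $\lambda^k=n^{o(1)}$. Call a $k$-cycle *good* if

$$\max_{j\le2k}|R_j|\le H/2\qquad\text{and}\qquad0<R_{2k}\le1/\mu.$$

Let $\mathcal Z$ be the number of good cycles.

Brownian motion started at $0$ and killed at $\pm H/2$ has, at time $2k$, the density

$$\frac2H\sum_{j\text{ odd}}e^{-j^2\pi^2k/H^2}\cos(j\pi y/H).$$

Since $k/H^2\to\infty$, the first term dominates on $0<y\le1/\mu$. Hence

$$\mathbb Q[\text{good}]\ge(\mu H)^{-1}e^{-\pi^2k/H^2}=n^{-o(1)}.$$

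Let $p$ be the probability that a given cycle is good in the Gaussian model. By (16), $n^kp/k\ge e^{c\sqrt L}$.

Relaxing or tightening all the constraints by $2kn^{-1/9}$ changes the $\mathbb Q$-probability by $O(k^2n^{-1/9})$. The factor $e^{-\mu R_{2k}/2}$ stays between positive constants, so $p$ changes only by a factor $1+o(1)$. By Lemma 3, a given cycle is good for $X$ with probability $(1+o(1))p$. Likewise, two vertex-disjoint cycles are both good with probability $(1+o(1))p^2$. In particular, $\mathbb E\mathcal Z\to\infty$.

It remains to bound pairs of distinct cycles that meet. We work in the Gaussian model with the relaxed constraints. The common vertices and directed edges form $d\ge1$ disjoint paths, with $v\ge d$ vertices in total. Given the first cycle and $(d,v)$, there are at most $k^{3d}n^{k-v}$ choices for the second: choose the $d$ arcs, their positions in the second cycle, and the remaining labels.

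If the first cycle is good, each common path has gain at most $H+1$. The second cycle has $2k-2v+d$ further weights, which are independent of the first cycle. For it to be good, these must sum to at least $-d(H+2)$. By (16), the conditional expected number of good cycles that meet a given good cycle, other than that cycle itself, is at most

$$\sum_{d,v}k^{3d}n^{k-v}(\lambda/n)^{k-v+d/2}e^{\mu d(H+2)/2}\le k\lambda^k\sum_{d\ge1}\big(n^{(h-1)/2+o(1)}\big)^d=o(1).$$

Therefore $\mathbb E\mathcal Z^2\le(1+o(1))\big((\mathbb E\mathcal Z)^2+\mathbb E\mathcal Z\big)$. Chebyshev's inequality shows that $\mathcal Z>0$ with probability $1-o(1)$. ∎

### D.3. Proof of Theorem 3

We evaluate the right side of (1). We may assume $\kappa>0$, since increasing $\kappa$ enlarges the range in (a).

**Large Traces.** For a $k$-cycle $\pi$, the difference $T_\pi-T$ is a $2\sqrt{2k}$-Lipschitz function of $V$. For $n\ge3$ its mean is $-kT/n$ on either component. By (8), when $T>0$,

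$$\mathbb P\big[T_\pi\ge T\text{ for some cycle }\pi\ \big|\ U_0\big]\le\sum_{k\ge2}n^ke^{-ckT^2/n}.$$

For a large constant $C_0>2$, this is $o(1)$ uniformly in $T\ge C_0\sqrt{nL}$. This proves (a) for $t\ge C_0\sqrt{nL}$.

**Remaining Traces.** Let $0\le t\le C_0\sqrt{nL}$. Theorem 1(a) gives, uniformly in this range,

$$f_n(t+L)/f_n(t)\to0,\qquad f_n(t)\ge e^{-CnL}.$$

The function $\operatorname{Tr}U^2$ is $2\sqrt n$-Lipschitz. For $n\ge3$ it has mean $1$ on each component, by (11) and $\mathbb E_\pm T^2=1$. So (8) gives

$$\mathbb P\big[|\operatorname{Tr}U^2|>n^{2/3}\big]\le2e^{-cn^{4/3}}=o(f_n(t)).$$

Thus, with conditional probability $1-o(1)$, the matrix $U_0$ is regular and $t\le T\le t+L$.

In case (a) we then have $T\ge t_n(\kappa)=\mu\sqrt n$. By Lemma 4 and (15), with probability $1-o(1)$ every cycle satisfies $T_\pi<T$. The ratio in (1) tends to $1$.

In case (b), choose $\kappa'\in(16\pi^2,\kappa)$. The difference $t_n(\kappa')-t_n(\kappa)$ has order $\sqrt n\,L^{-3/2}$, so $T\le t+L\le t_n(\kappa')$ for large $n$. Apply Lemma 4 and (15) with $\kappa'$. With probability $1-o(1)$ some cycle satisfies $T_\pi>T$, and the ratio in (1) tends to $0$. ∎
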